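# THE PRICE OF MAKING THE MEAN THE BEST HINT IN OPTIMISTIC ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic regret bounds reward accurate cost predictions, yet optimistic mirror descent can lose linearly more from the conditional mean than from an exaggerated hint. We ask whether another controller can remove this mismatch and keep the regret guarantee. We first show that the mean is always the best hint exactly when the controller chooses greedily from a menu determined by past costs alone. We then determine the minimax regret when no hint policy may improve on the mean by more than $\varepsilon$ in total expected loss. In Euclidean geometry, with horizon $T$ and squared prediction error at most $V$, it is of order $\sqrt V+\min\{(TV)^{1/4},\sqrt{\log(1/\varepsilon)}\}$. For every norm and compact convex decision set, the additional term is, up to universal constants, the minimax regret of $\min\{\sqrt{TV},\log(1/\varepsilon)\}$ rounds without hints. A one-scalar modification of optimistic mirror descent makes its gap exponentially small, uniformly in the horizon. Finally, a controller with zero gap can adapt to unknown hint quality without measuring it, at an additive cost linear in the dimension that is unavoidable in general.

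## 1 INTRODUCTION

A forecaster and a controller are easiest to design separately when the forecaster can simply report the expected cost. Optimistic online learning appears to support this division, since its regret bounds grow with squared prediction error and the conditional mean minimizes that error. Anonymous (2026, Theorems 3 and 6) showed that the actual loss behaves differently. For fixed-step optimistic mirror descent, a nonzero interior mean is never the best hint, and saturating an estimate of the mean can reduce loss by an amount linear in the horizon.

That work fixes the controller and varies the hint. We require the mean to be the best hint and vary the controller. Call a controller *truthful* if it meets this requirement for every exogenous cost process. Minimizing predicted cost over the whole decision set is truthful, but gives no protection against wrong hints. The question is how much protection a truthful, or nearly truthful, controller can retain.

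**Contributions.** We answer this question for online linear optimization with full feedback, in every norm and on every compact convex set.

- Truthful controllers are exactly the greedy rules on menus determined by past costs. In particular, they cannot set a step size from past prediction errors (Theorem 2).
- We determine the optimal regret at every level $\varepsilon\le 1/2$ of approximate truthfulness, up to universal constants (Theorem 5). With bounded squared error in Euclidean geometry, exact truthfulness raises regret from $\Theta(1)$ to $\Theta(T^{1/4})$. A gap of $1/T$ raises it only to $\Theta(\sqrt{\log T})$.
- The smaller price is attained by auditing the hints (Theorem 3). Controllers that ignore past hints pay the polynomial price in either regret or gap (Theorem 4).
- A truthful controller can adapt to unknown prediction error with additive regret $O(d)$, and this order is necessary in general (Theorem 7 and Proposition 8).

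**Relation to prior work.** Squared-error regret bounds were developed by Chiang et al. (2012) and Rakhlin & Sridharan (2013). The complexities below come from Rakhlin et al. (2011; 2015), and we do not claim the unconstrained rate as new. Dekel et al. (2017) and Bhaskara et al. (2020) exploit directional hints on curved sets. These works do not ask which hint minimizes the learner's loss. Incentive-compatible online learning concerns experts who seek influence for themselves (Freeman et al., 2020; Komiyama et al., 2025), whereas our forecaster shares the controller's objective.

The closest analogue is Gokul et al. (2026). They use rare histories to rule out exactly truthful sequential calibration measures, and construct measures with exponentially small violations. Lemma 1 uses the same rare-history device, but our objects are decision rules subject to a regret guarantee. We know of no earlier characterization or regret frontier for these rules.

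Several tools are borrowed. The one-round case of Theorem 2 is the delegation principle (Holmström, 1984). The audit adapts the unbalanced multiplicative updates of Even-Dar et al. (2008) and Sani et al. (2014). The potential follows the martingale constructions of Pisier (1975), Srebro et al. (2011), and Foster et al. (2018). The adaptive controller uses the noise of Hardt & Talwar (2010), in the spirit of the privacy-based analysis of Abernethy et al. (2019).

## 2 CONTROLLERS AND THE CALIBRATION GAP

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with open unit ball $\mathbb B$. Let $\mathcal Z\subset\mathbb R^d$ be compact and convex, scaled to have diameter one in the dual norm $\|\cdot\|_*$. All diameters below refer to this norm.

In round $t\le T$, a controller $Z$ receives a hint $m_t\in\mathbb B$, plays $z_t=Z_t(h,m_t)\in\mathcal Z$, and observes a cost $c_t\in\mathbb B$. Here $h=(m_s,c_s)_{s<t}$ is the history, and the maps $Z_t$ are arbitrary. Write

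$$S_t=\sum_{s\le t}c_s,\qquad r_t=\|c_t-m_t\|,\qquad H(s)=\max_{v\in\mathcal Z}\langle -s,v\rangle .$$

The function $H$ is convex, positively homogeneous, and subadditive. Task loss and regret are $L_T=\sum_t\langle c_t,z_t\rangle$ and $\mathrm{Reg}_T=L_T+H(S_T)$. For $1\le V\le T$, let $\mathrm{Reg}(Z;V)$ be the supremum of $\mathrm{Reg}_T$ over hint and cost sequences with $\sum_t r_t^2\le V$.

An *environment* is a finite probability space with a filtration $(\mathcal G_t)$ and $\mathcal G_{t+1}$-measurable costs $c_t$. A *hint policy* is a sequence of $\mathcal G_t$-measurable hints. The mean policy is $\bar c_t=\mathbb E[c_t\mid\mathcal G_t]$. Define the *calibration gap*

$$\Gamma(Z)=\sup_{\text{environments}}\ \sup_{\text{policies }m}\ \mathbb E\,[L_T(\bar c)-L_T(m)].\tag{1}$$

The controller is *truthful* if $\Gamma(Z)=0$. Averaging a randomized controller over its private randomness preserves expected losses, so randomization cannot improve the minimax rates below.

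A controller is *cost-driven* if its predicted loss $\langle m,Z_t(h,m)\rangle$ depends on $h$ only through past costs. Fixed-step optimistic mirror descent is cost-driven.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A *tree* is a finite sequence of vectors $x_i=x_i(\sigma_1,\dots,\sigma_{i-1})$ with $\|x_i\|\le1$. Define

$$\mathcal C(T,V)=\sup\Big\{\mathbb E\,H\Big(\sum_{i\le T}\sigma_ix_i\Big):\ \sum_{i\le T}\|x_i\|^2\le V\text{ on every path}\Big\},$$

and put $\mathcal C(n)=\mathcal C(n,n)$ and $\mathcal C(0)=0$. Up to constants, $\mathcal C(n)$ is the minimax regret of $n$ rounds without hints (Rakhlin et al., 2015). Directly from the definition, it is nondecreasing and unbounded, and

$$\mathcal C(1)=\tfrac12,\qquad \mathcal C(n+n')\le\mathcal C(n)+\mathcal C(n'),\qquad \mathcal C(\lfloor V\rfloor)\le\mathcal C(T,V).\tag{2}$$

## 3 TRUTHFULNESS FORCES MENUS THAT IGNORE PAST HINTS

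Every history has positive probability under the mean policy of some environment. The gap therefore constrains the controller even after very inaccurate hints.

**Lemma 1 (Deviation along one history).** *Fix costs $c_1,\dots,c_{t-1}$ and two hint sequences $(m_s)_{s\le t}$ and $(m'_s)_{s\le t}$, producing actions $z_s$ and $z'_s$. For $s<t$, suppose $m_s=p_sc_s+(1-p_s)c'_s$ with $p_s\in(0,1]$ and $c'_s\in\mathbb B$. Then*

$$\sum_{s\le t}\Big(\prod_{j<s}p_j\Big)\langle m_s,z_s-z'_s\rangle\le\Gamma(Z).\tag{3}$$

*Proof.* Start an environment in an observable active state. In an active round $s<t$, it produces $c_s$ and stays active with probability $p_s$. Otherwise it produces $c'_s$ and becomes inactive. An active round $t$ produces $m_t$. All other costs are zero. The mean policy reports $m_s$ while active. Its expected loss exceeds that of reporting $m'_s$ by the left side of (3). □

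A *menu sequence* consists of nonempty compact convex sets $M_t=M_t(c_1,\dots,c_{t-1})\subseteq\mathcal Z$.

**Theorem 2 (Characterization of truthful controllers).** *A controller is truthful if and only if there is a menu sequence such that, for every history and hint,*

$$Z_t(h,m)\in\operatorname*{arg\,min}_{z\in M_t}\langle m,z\rangle .\tag{4}$$

*In particular, every truthful controller is cost-driven.*

*Proof.* Under (4), every policy has expected loss at least $\mathbb E\sum_t\min_{z\in M_t}\langle\bar c_t,z\rangle$, and the mean policy attains this value.

Conversely, suppose $\Gamma(Z)=0$. We prove by induction on $t$ that

$$\langle m,Z_t(h,m)\rangle\le\langle m,Z_t(h',m')\rangle\tag{5}$$

for all $m,m'$ and all histories $h,h'$ with the same costs. Then (4) holds with $M_t$ equal to the closed convex hull of all the actions $Z_t(h',m')$ for those costs.

Let $m_s$ and $m'_s$ be the hints in $h$ and $h'$. For $j=0,\dots,N$, let $h^j$ have the same costs and the hints $m_s^j=m_s+(j/N)(m'_s-m_s)$. Denote its actions by $z_s^j$. These hints lie in a compact subset of $\mathbb B$ that does not depend on $N$. Hence one $p\in(0,1)$ satisfies $(m_s^j-pc_s)/(1-p)\in\mathbb B$ for all $s,j,N$.

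Apply Lemma 1 to $h^j$ and $h^{j+1}$, with final hint $m$ in both:

$$\begin{aligned}p^{t-1}\langle m,Z_t(h^j,m)-Z_t(h^{j+1},m)\rangle&\le\sum_{s<t}p^{s-1}\langle m_s^j,z_s^{j+1}-z_s^j\rangle\\&\le\frac1N\sum_{s<t}p^{s-1}\langle m_s-m'_s,z_s^{j+1}-z_s^j\rangle .\end{aligned}$$

The second step uses $\langle m_s^{j+1},z_s^{j+1}-z_s^j\rangle\le0$, which is the induction hypothesis. Both ends telescope in $j$, and the summed right side is $O(1/N)$. Thus $\langle m,Z_t(h,m)\rangle\le\langle m,Z_t(h',m)\rangle$. Applying Lemma 1 along $h'$, with only the final hint changed from $m$ to $m'$, completes (5). □

Up to ties, a truthful controller uses only the direction of the current hint and none of the earlier hints.

## 4 AN AUDIT MAKES THE MEAN NEARLY TASK-OPTIMAL

A small positive gap removes this rigidity. Fix a menu sequence with diameters at most $\Delta>0$ and any reference controller that plays $o_t\in M_t$. Let $g_t$ minimize $\langle m_t,\cdot\rangle$ on $M_t$. Starting from $\rho_1>0$, the *audited controller* uses

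$$z_t=\frac{g_t+\rho_to_t}{1+\rho_t},\qquad \rho_{t+1}=\rho_t\Big(1-\frac{\langle c_t-m_t/2,\ o_t-g_t\rangle}{3\Delta}\Big).\tag{6}$$

The reference action gains weight whenever the greedy action delivers less than half of its predicted advantage.

**Theorem 3 (Audit guarantee).** *On every sequence,*

$$\sum_t\langle c_t,z_t-o_t\rangle\le3\Delta\log(1+1/\rho_1)+\tfrac43\Delta\sum_tr_t^2.\tag{7}$$

*In every environment and for every hint policy,*

$$\mathbb E\Big[L_T-\sum_t\min_{z\in M_t}\langle\bar c_t,z\rangle\Big]\le6\Delta\rho_1+3\Delta\sum_t\mathbb E\|m_t-\bar c_t\|.\tag{8}$$

*Consequently, the calibration gap is at most $6\Delta\rho_1$ for every horizon.*

*Proof.* Put

$$\lambda_t=\frac{\rho_t}{1+\rho_t},\qquad\alpha_t=\frac{\langle m_t,o_t-g_t\rangle}{3\Delta},\qquad\xi_t=\frac{\langle c_t-m_t,o_t-g_t\rangle}{3\Delta},\qquad y_t=\frac{\alpha_t}2+\xi_t.$$

Then $0\le\alpha_t\le1/3$, $|\xi_t|\le r_t/3$, $|y_t|\le1/2$, and $\rho_{t+1}=\rho_t(1-y_t)>0$. Moreover,

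$$\frac{y_t}{1-y_t}\le y_t+2y_t^2\le y_t+\alpha_t^2+4\xi_t^2\le\alpha_t+\xi_t+4\xi_t^2.$$

It follows that

$$\log\frac{1+1/\rho_{t+1}}{1+1/\rho_t}=\log\Big(1+\frac{(1-\lambda_t)y_t}{1-y_t}\Big)\le(1-\lambda_t)(\alpha_t+\xi_t)+4\xi_t^2.$$

Since $\langle c_t,z_t-o_t\rangle=-3\Delta(1-\lambda_t)(\alpha_t+\xi_t)$, summation gives (7).

Likewise, $\log(1+\rho_{t+1})-\log(1+\rho_t)=\log(1-\lambda_ty_t)\le-\lambda_ty_t$, so $\sum_t\lambda_ty_t\le\rho_1$. The quantities $\lambda_t,o_t,g_t$ are $\mathcal G_t$-measurable, and $|\mathbb E[\xi_t\mid\mathcal G_t]|\le\|m_t-\bar c_t\|/3$. Therefore

$$\mathbb E\sum_t\lambda_t\alpha_t\le2\rho_1+\tfrac23\sum_t\mathbb E\|m_t-\bar c_t\|.$$

For every $z\in M_t$, optimality of $g_t$ gives $\langle\bar c_t,z_t-z\rangle\le3\Delta\lambda_t\alpha_t+\Delta\|m_t-\bar c_t\|$. This proves (8). Every policy plays in the same menus, so none has expected loss below the benchmark in (8). Taking $m=\bar c$ bounds the gap. □

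Consider optimistic mirror descent with step size $\eta$ and a potential that is 1-strongly convex in $\|\cdot\|_*$. Its action is $\eta$-Lipschitz in the hint. The closed convex hull of its reachable actions is thus a menu with $\Delta=2\eta$. Taking $\rho_1=e^{-\ell}$ with $\ell\ge1$ adds $O(\eta\ell+\eta\sum_tr_t^2)$ to its regret and leaves a gap of at most $12\eta e^{-\ell}$.

By (8), every predictor with $\sum_t\mathbb E\|m_t-\bar c_t\|=o(T)$ is then within $o(T)$ of the best hint policy. The linear separation of Anonymous (2026) cannot occur for the audited controller.

## 5 SMALL ERRORS EXPLOIT EVERY NEARLY TRUTHFUL CONTROLLER

**Theorem 4 (Regret or gap).** *Let $n$ be an integer with $V\le n\le\sqrt{TV}/10$. Every controller satisfies*

$$\mathrm{Reg}(Z;V)\ge\mathcal C(n)/4\qquad\text{or}\qquad\Gamma(Z)\ge e^{-33n}.\tag{9}$$

*Every cost-driven controller satisfies*

$$\mathrm{Reg}(Z;V)+2\Gamma(Z)\ge\mathcal C(n)/4.\tag{10}$$

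*Proof outline.* The adversary follows a hard instance of length $n$ for learning without hints. Before each step, it inspects the controller's response to a correct hint. If that response is weak, the step is played and the hint barely helps. If it is strong, the adversary inspects a much shorter hint in the same direction. A strong response to the short hint can be punished at very small squared error. A weak response means that exaggeration pays, and Lemma 1 converts this into a gap. For a cost-driven controller, all these gains from exaggeration can be collected in one environment. Appendix A contains the full proof. □

## 6 THE PRICE OF TRUTHFULNESS IN AN ARBITRARY GEOMETRY

**Theorem 5 (Minimax frontier).** *Let $1\le V\le T$ and $0\le\varepsilon\le1/2$. Put $n_\varepsilon=\lceil\min\{\sqrt{TV},\log(1/\varepsilon)\}\rceil$, with $\log(1/0)=\infty$. Then*

$$\inf_{Z:\ \Gamma(Z)\le\varepsilon}\mathrm{Reg}(Z;V)=\Theta\big(\mathcal C(T,V)+\mathcal C(n_\varepsilon)\big).\tag{11}$$

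*Without the constraint on $\Gamma$, the infimum is $\Theta(\mathcal C(T,V))$. All constants are universal.*

The upper bound needs a reference controller with optimal regret whose actions stay in small menus. One potential supplies both properties.

**Lemma 6 (Potential with a capped price).** *Let $n\ge1$ be an integer, $\kappa=\mathcal C(n)/n$, and $P=\mathcal C(T,V)$. Choose either*

- *(a) $\pi(a)=\kappa$ and $B=\mathcal C(n)$; or*
- *(b) $\pi(a)=\min\{\kappa,\ 2P(a^2/V+1/T)\}$ and $B=\mathcal C(n)+2P$.*

*There is a convex $\Phi$ with $H\le\Phi\le H+B$ and $-\partial\Phi(s)\subseteq\mathcal Z$ for every $s$. For all $\gamma\in\partial\Phi(s)$ and $\gamma'\in\partial\Phi(s+u)$,*

$$\Phi(s+u)-\Phi(s)-\langle\gamma,u\rangle\le8\pi(\|u\|/2)\qquad(\|u\|\le2),\tag{12}$$

$$\|\gamma'-\gamma\|_*\le8\kappa\qquad(\|u\|\le1).\tag{13}$$

Appendix B constructs this potential.

*Proof of Theorem 5.* For the lower bound, use zero hints and costs $\sigma_ix_i/2$ from a tree admissible for $\mathcal C(T,V)$. Expected loss is zero, so every controller has $\mathrm{Reg}(Z;V)\ge\mathcal C(T,V)/2$.

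Now let $n=\lfloor n_\varepsilon/100\rfloor$. If $n<V$, then $n_\varepsilon\le200\lfloor V\rfloor$, and (2) gives $\mathcal C(n_\varepsilon)\le200\,\mathcal C(T,V)$. Otherwise $n\ge1$, and both $\sqrt{TV}$ and $\log(1/\varepsilon)$ exceed $99n$. When $\Gamma(Z)\le\varepsilon$, Theorem 4 then gives $\mathrm{Reg}(Z;V)\ge\mathcal C(n)/4\ge\mathcal C(n_\varepsilon)/800$.

For the upper bounds, take $\Phi$ from Lemma 6 and define

$$M_t=\overline{\operatorname{conv}}\bigcup_{\|u\|\le1}-\partial\Phi(S_{t-1}+u).$$

By (13), these menus have diameter at most $\Delta=16\kappa\le8$.

First let $z_t$ be greedy on $M_t$, and choose $b_t\in-\partial\Phi(S_t)\subseteq M_t$. Convexity gives $\langle c_t,b_t\rangle\le\Phi(S_{t-1})-\Phi(S_t)$. Greediness gives $\langle c_t,z_t-b_t\rangle\le\langle c_t-m_t,z_t-b_t\rangle\le16\kappa r_t$. With choice (a), this truthful controller satisfies

$$\mathrm{Reg}_T\le\mathcal C(n)+16\kappa\sum_tr_t.\tag{14}$$

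Since $\sum_tr_t\le\sqrt{TV}$, taking $n=\lceil\sqrt{TV}\rceil$ gives regret at most $17\,\mathcal C(n)$. This settles the case $\sqrt{TV}\le\log(1/\varepsilon)$.

Next use choice (b) and the reference action $o_t\in-\partial\Phi(S_{t-1}+m_t)$. Convexity gives $\Phi(S_{t-1}+m_t)\le\Phi(S_{t-1})-\langle m_t,o_t\rangle$. Combining this with (12) at $S_{t-1}+m_t$ yields

$$\langle c_t,o_t\rangle\le\Phi(S_{t-1})-\Phi(S_t)+8\pi(r_t/2).$$

The reference regret is thus at most $B+20P=\mathcal C(n)+22P$. Taking $n=1$ proves the unconstrained claim.

Finally, suppose $\log(1/\varepsilon)<\sqrt{TV}$. Take $n=\lceil V\rceil+n_\varepsilon$ and audit the reference controller with $\rho_1=\varepsilon/48$. Theorem 3 gives a gap of at most $\varepsilon$. Since $\log(1+48/\varepsilon)\le4n$ and $V\le n$, the added regret is at most $214\,\mathcal C(n)$. By (2), $\mathcal C(n)\le2P+\mathcal C(n_\varepsilon)$. □

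In the Euclidean norm, $\mathcal C(T,V)=\Theta(\sqrt V)$ for every $\mathcal Z$ of diameter one. The frontier becomes

$$\Theta\Big(\sqrt V+\min\big\{(TV)^{1/4},\ \sqrt{\log(1/\varepsilon)}\big\}\Big).\tag{15}$$

A gap as small as $e^{-V}$ is therefore compatible with the optimal regret order. This requires looking at past hints: by (10), a cost-driven controller with bounded regret at $V=1$ has gap $\Omega(T^{1/4})$.

## 7 ADAPTING WITHOUT PAST HINTS COSTS THE DIMENSION

Write $E=\sum_tr_t$. Tuning (14) gives regret $O(\mathcal C(\lceil E\rceil))$ for $E>0$. Theorem 2 forbids the usual doubling trick on observed errors, but adaptation remains possible.

**Theorem 7 (Truthful adaptation).** *There is a truthful controller, requiring neither the horizon nor an error budget, such that on every sequence*

$$\mathrm{Reg}_T\le2000\,\mathcal C(\lceil E\rceil)+11d.\tag{16}$$

*Proof outline.* The controller uses symmetric menus that are wider than its regret analysis requires. It shrinks them according to their accumulated width in the cost directions, which does not depend on hints. If the hints were accurate, that width has earned a surplus that pays for the shrinking. If they were inaccurate, $E$ is large enough to pay for it. Smoothing the potential makes the symmetric menus feasible and costs $O(d)$. Appendix C contains the full proof. □

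**Proposition 8 (Necessity of the dimension term).** *Let $1\le k\le d\le T$ be integers. Use the $\ell_1$ norm for costs and $\mathcal Z=\{z\in[0,1]^d:\sum_iz_i\le k\}$. Every cost-driven controller has regret at least $k/4$ on a sequence with $E=0$, or at least $d/4$ on a sequence with $E\le d$.*

*Proof.* Let $\mathbf e_t$ be the $t$-th coordinate vector, and let $u_t$ be coordinate $t$ of the response to the hint $-\mathbf e_t/2$. It depends only on past costs. Set $c_t=\mathbf e_t/2$ if $u_t\ge1/2$, and $c_t=-\mathbf e_t/2$ otherwise. Stop after $k$ negative costs or $d$ rounds, and pad with zero costs and hints. With $j$ negative costs, the best fixed action has loss $-j/2$.

If $j=k$, supply perfect hints. Negative rounds have loss at least $-1/4$ and positive rounds have nonnegative loss. Regret is at least $k/4$.

If $j<k$, supply $-\mathbf e_t/2$ in each of the $d$ rounds. Then $E\le d$, and regret is at least $(d-j)/4-j/4+j/2=d/4$. □

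This set lies in the Euclidean ball of radius $\sqrt k$, so $\mathcal C(d)\le\sqrt{kd}$. Given $A\ge1$ and $d\ge64A^2$, take $k=\lfloor d/(64A^2)\rfloor$. Any cost-driven guarantee of the form $A\,\mathcal C(\lceil E\rceil)+A_0$ then requires $A_0\ge k/4=\Omega(d/A^2)$.

The same argument applies with Euclidean costs to $\mathcal Z/\sqrt k$, which lies in the unit ball. For $d=T$, a truthful controller with worst-case regret at most $A\sqrt T$ on this set has regret $\Omega(\sqrt T/A)$ on some sequence with *perfect* hints.

## 8 CONCLUSION

The mismatch between the mean and the best hint is not specific to mirror descent. When the squared error is small relative to the horizon, every Euclidean controller with the optimal regret order has a positive gap. Removing the gap entirely forces the controller to disregard both the length of a hint and the record of earlier hints. An audit of that record makes the gap exponentially small, and Theorem 5 shows that the resulting tradeoff is optimal in every geometry.

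The results concern linear losses, full feedback, and exogenous costs. The frontier assumes a known error budget; we prove adaptation only for exact truthfulness. The audit needs one linear minimization over the menu per round, but the general potential is not claimed to be efficiently computable. The term $d$ in (16) is optimal over all geometries and may be improvable for a particular one.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. No claim rests on numerical computation, and the proofs have not been machine-checked.

## REFERENCES

J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.

Anonymous. Prediction losses and the value of hints in optimistic mirror descent. Manuscript under review, 2026.

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. *ICML*, 2020.

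C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *NeurIPS*, 2017.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

R. Freeman, D. M. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.

A. Gokul, J. Hartline, L. Hu, J. Ullman, and Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

B. Holmström. On the theory of delegation. In *Bayesian Models in Economic Theory*. North-Holland, 1984.

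J. Komiyama, N. A. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

## A PROOF OF THEOREM 4

### A.1 THE ADVERSARY

Put

$$Q=\frac{\mathcal C(n)}2,\qquad\theta=\frac Q{4n},\qquad\delta=\frac V{9n}\le\frac19,\qquad N=\Big\lceil\frac{8n}\delta\Big\rceil.$$

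Then $8n\le N\delta\le9n$, $N\delta^2\le V$, and $n+N\le82n^2/V\le T$. Choose a tree $(y_i)_{i\le n}$ with $\|y_i\|\le1/2$ whose sum $Y=\sum_i\sigma_iy_i$ satisfies $\mathbb EH(Y)\ge3Q/4$. Let $(\sigma'_j)_{j\le N}$ be a second, independent sequence of uniform signs.

Rounds are either long or short. Suppose $i$ long and $j$ short rounds have been played, with history $h$. Set $y=y_{i+1}(\sigma_1,\dots,\sigma_i)$ and

$$w(a)=\tfrac12\langle y,\ Z_t(h,-ay)-Z_t(h,ay)\rangle .$$

For a fresh sign $\sigma$, the hint $\sigma ay$ and cost $\sigma by$ give expected loss $-b\,w(a)$. The adversary uses the first applicable rule.

1. If $w(1)\le\theta$, play the long round $m_t=c_t=\sigma_{i+1}y$. Its conditional expected loss is at least $-\theta$.
2. If $w(\delta)\ge\theta/2$, play the short round $m_t=-c_t=\sigma'_{j+1}\delta y$. Its conditional expected loss is at least $\delta\theta/2$.
3. Otherwise, play the short round $m_t=c_t=\sigma'_{j+1}\delta y$. Its conditional expected loss is at least $-\delta\theta/2$.

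Under rule 3, replacing $m_t$ by $m_t/\delta$ would reduce that round's conditional expected loss by

$$\delta\,(w(1)-w(\delta))>\delta\theta/2.\tag{17}$$

Stop after $n$ long or $N$ short rounds, and pad with zeros. Only rule 2 creates prediction error, so $\sum_tr_t^2\le N\delta^2\le V$ on every path.

### A.2 EXPECTED REGRET

Let $I$ be the final number of long rounds, let $q=\Pr(I<n)$, and let $K$ count the uses of rule 3. There are $N$ short rounds when $I<n$. Since $N\delta\theta/2\ge Q$,

$$\mathbb EL_T\ge-n\theta+qN\delta\theta/2-\delta\theta\,\mathbb EK\ge-Q/4+qQ-\delta\theta\,\mathbb EK.$$

Let $X$ be the sum of the short costs and $Y'=\sum_{i>I}\sigma_iy_i$. Then $S_T+Y'=Y+X$. Conditional on all the $\sigma_i$, the vector $X$ is a stopped martingale in the signs $\sigma'_j$, so it has mean zero. Jensen's inequality gives $\mathbb EH(Y+X)\ge3Q/4$.

Conditional on the signs used before stopping, the remaining $\sigma_i$ are independent and uniform. Hence $\mathbb EH(Y')\le qQ$, and subadditivity gives $\mathbb EH(S_T)\ge3Q/4-qQ$. Adding the loss bound cancels $qQ$:

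$$\mathrm{Reg}(Z;V)\ge\mathcal C(n)/4-\delta\theta\,\mathbb EK.\tag{18}$$

### A.3 THE GAP OF AN ARBITRARY CONTROLLER

If $\mathrm{Reg}(Z;V)<\mathcal C(n)/4$, then by (18) some history reaches rule 3. By (17), for one choice of sign, replacing the current hint $m_t$ by $m_t/\delta$ saves more than $\delta\theta/2$.

Apply Lemma 1 to this history, changing only the final hint. Earlier rounds under rules 1 and 3 allow $p_s=1$. Rounds under rule 2 allow $c'_s=m_s/\delta$ and $p_s=(1-\delta)/(1+\delta)\ge e^{-3\delta}$. Using $\delta\ge1/(9n)$ and $\theta\ge1/(16n)$, we obtain

$$\Gamma(Z)\ge e^{-3N\delta}\,\frac{\delta\theta}2\ge\frac{e^{-27n}}{288n^2}\ge e^{-33n}.$$

This proves (9).

### A.4 THE GAP OF A COST-DRIVEN CONTROLLER

Use the same random cost sequence as an environment, with all signs revealed in $\mathcal G_1$. The mean policy reports $c_t$. Compare it with the policy that reports $c_t/\delta$ in rounds generated by rule 3 and $c_t$ in all other rounds.

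Under both policies, each cost is a scalar multiple of its hint. For a cost-driven controller, each round's loss is therefore unaffected by earlier hints. The two losses differ only under rule 3, where (17) applies. Thus $\Gamma(Z)\ge\delta\theta\,\mathbb EK/2$, and (18) gives (10). □

## B PROOF OF LEMMA 6

Define

$$\Phi(s)=\sup\ \mathbb E\Big[H\Big(s+\sum_{i\le\tau}\sigma_ix_i\Big)-\sum_{i\le\tau}\pi(\|x_i\|)\Big],$$

where the supremum is over trees of any finite depth and stopping times $\tau\ge0$ bounded by that depth. This function is convex, and $\tau=0$ gives $\Phi\ge H$.

### B.1 APPROXIMATION OF THE COMPARATOR

Fix a tree and a stopping time. Call a step *flat* if its price $\pi(\|x_i\|)$ equals $\kappa$, and *quadratic* otherwise. In case (a), all steps are flat.

Group the flat steps into successive blocks of $n$. Group the quadratic steps separately, closing a block when it has $T$ steps or its squared norms sum to at least $V$. A closed flat block has total price $\mathcal C(n)$, and a closed quadratic block has total price at least $2P$. At most one block of each kind remains open. Every quadratic block has at most $T$ steps and squared norms summing to at most $V+1\le2V$.

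The block containing a step is known before its sign is drawn. We may therefore give each block its own independent supply of signs without changing the law of the process. Conditional on all other supplies, whether a given block is opened is determined, and its steps form a tree in its own signs. The conditional expectation of $H$ at its sum is at most $\mathcal C(n)$ for a flat block and $\sqrt2P\le2P$ for a quadratic block.

Apply subadditivity of $H$ across blocks. In expectation, the prices cover the contributions of all but one block of each kind. Hence $\Phi\le H+B$.

Subadditivity also gives $\Phi(s+u)\le\Phi(s)+H(u)$. Every $\gamma\in\partial\Phi(s)$ thus satisfies $\langle\gamma,u\rangle\le H(u)$ for all $u$, which means $-\gamma\in\mathcal Z$.

### B.2 SMOOTHNESS

Write $D_x(s)=\Phi(s+x)+\Phi(s-x)-2\Phi(s)$. Prefixing one step $x$ to nearly optimal stopped trees at $s\pm x$ gives $D_x(s)\le2\pi(\|x\|)$ for $\|x\|\le1$. Therefore

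$$D_{2x}(s)=D_x(s+x)+2D_x(s)+D_x(s-x)\le8\pi(\|x\|).$$

Since $\Phi(s-u)-\Phi(s)+\langle\gamma,u\rangle\ge0$, the left side of (12) is at most $D_u(s)$. This proves (12).

For $\|u\|,\|x\|\le1$, the two subgradient inequalities and (12) give

$$\langle\gamma'-\gamma,x\rangle\le\Phi(s+u+x)-\Phi(s)-\langle\gamma,u+x\rangle\le8\kappa.$$

Taking the supremum over $x$ proves (13). □

## C PROOF OF THEOREM 7

### C.1 THE CONTROLLER

Translate $\mathcal Z$ to contain zero. This changes neither regret nor $\mathcal C$, and gives $H(s)\le\|s\|$. Let $\zeta$ have density $f$ proportional to $e^{-\|\zeta\|/3}$. It is symmetric, and $\|\zeta\|$ has a gamma law with mean $3d$.

The controller runs in epochs $k=0,1,\dots$. Put $U_k=2^kd$, and let $n_k$ be the least integer with $\mathcal C(n_k)\ge U_k$. By (2), $\mathcal C(n_k)\le U_k+1/2\le3U_k/2$.

In epoch $k$, take $\Phi$ from Lemma 6(a) with $n=n_k$, and write $\kappa_k=\mathcal C(n_k)/n_k$. Since $\Phi$ is convex and Lipschitz, we may define

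$$\bar\Phi(s)=\mathbb E\Phi(s+\zeta),\qquad b(s)=-\nabla\bar\Phi(s)=-\mathbb E\nabla\Phi(s+\zeta)\in\mathcal Z.$$

Jensen's inequality gives $\bar\Phi\ge H$. Also, $\bar\Phi(0)\le\mathcal C(n_k)+3d\le5U_k$.

Let $s$ be the sum of earlier costs in the current epoch, and set

$$N_t=\{v:\ b(s)\pm v\in\mathcal Z,\ \|v\|_*\le16\kappa_k\},\qquad w_t=\max_{v\in N_t}\langle c_t,v\rangle\in[0,\tfrac12].$$

Play $z_t=b(s)+v_t$, where $v_t$ minimizes $\langle m_t,\cdot\rangle$ on $N_t$. End the epoch once its sum $W_k=\sum w_t$ reaches $32U_k$. Epochs and menus depend only on past costs, so Theorem 2 shows that the controller is truthful.

### C.2 ONE EPOCH

Let $v=b(s+c_t)-b(s)$. We claim that $2v\in N_t$. The norm bound follows from (13). For feasibility, put $\Lambda=f(\zeta-c_t)/f(\zeta)$. Then $\mathbb E\Lambda=1$ and $|\Lambda-1|\le e^{1/3}-1<1/2$. A change of variables gives

$$b(s)\pm2v=\mathbb E\big[(1\pm2(\Lambda-1))\,(-\nabla\Phi(s+\zeta))\big].$$

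The weights are nonnegative and have mean one, so both points lie in $\mathcal Z$.

By symmetry of $N_t$, we have $-\langle c_t,v\rangle\le w_t/2$. Convexity then yields

$$\langle c_t,b(s)\rangle\le\bar\Phi(s)-\bar\Phi(s+c_t)+w_t/2.$$

Write $\langle c_t,v_t\rangle=-w_t+a_t$. Symmetry gives $0\le a_t\le2w_t$. Greediness and the diameter of $N_t$ give $a_t\le32\kappa_kr_t$. If $A_k$ is the sum of $a_t$ over epoch $k$, the regret within that epoch is at most

$$5U_k-W_k/2+A_k.\tag{19}$$

### C.3 SUMMING THE EPOCHS

Let $J$ be the epoch containing round $T$. Every earlier epoch has $W_k\ge32U_k$, and $\sum_{k<J}U_k=U_J-d$. Subadditivity of $H$ and (19) give

$$\mathrm{Reg}_T\le5U_J-11(U_J-d)+\sum_{k\le J}A_k\le11d+\sum_{k\le J}(A_k-3U_k).$$

If $n_k\ge16E$, then $A_k\le48U_kE/n_k\le3U_k$, so the corresponding term is nonpositive.

Otherwise $U_k\le\mathcal C(n_k)\le16\,\mathcal C(\lceil E\rceil)$, and $A_k\le2W_k\le65U_k$. Because the $U_k$ double, their sum over these epochs is at most $32\,\mathcal C(\lceil E\rceil)$. These epochs contribute at most $62\cdot32\,\mathcal C(\lceil E\rceil)\le2000\,\mathcal C(\lceil E\rceil)$, which proves (16). □
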